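# The Entanglement Needed to Replace Permutation in Assisted Classical Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local operations and global permutations attain the entanglement-assisted capacity of a quantum channel with one finite-dimensional shared state per channel use. We ask whether the permutations can be dropped if the shared state is chosen freely and the encoder acts jointly on blocks of $k$ uses. For almost every channel with $2\le d_A\le d_B$ they cannot: no finite-dimensional state and no finite $k$ attain the capacity. We determine the loss asymptotically for every channel whose kernel contains no rank-one operator. Suppose that the logarithm of the Schmidt number per block may exceed $k$ times the entropy of the optimal input by $L$. As $L\to\infty$ with $k=O(L)$, the least loss per use is $(2\pi^2V+o(1))/L^2$, where $V$ is an explicit single-letter quantity. We also find the exact constant when the entanglement of formation is constrained. The achievability bounds hold for every finite-dimensional channel. As an example, we evaluate $V$ for amplitude damping.

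## I. Introduction

The Bennett–Shor–Smolin–Thapliyal (BSST) theorem [1], [2] identifies the entanglement-assisted classical capacity of a channel $\mathcal N$ with its mutual information $I(\mathcal N)$. Its original proof uses encoders that act jointly on longer and longer blocks. Shor [3] found that local operations and a permutation of the channel inputs are enough.

Wang and Hayashi [4] isolated the role of the permutation. With one copy of a pure state $\varphi$ per use, they proved a single-letter formula $I_\varphi(\mathcal N)$ for the capacity under local operations and permutations. It equals $I(\mathcal N)$ when $\varphi$ purifies an optimal input $\gamma$. Using pinching channels, they separated it from the capacity $\chi_\varphi(\mathcal N)$ under product encoding. Wang [5] recently extended the formula to mixed states, treated limited numbers of permutations, and exhibited unbounded gains over product encoding.

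These separations concern a prescribed shared state. They leave open whether a better state would make the permutation unnecessary. For the pinching channels of [4] it does, as we note in Section V-C.

In this work we prove a lower bound on the loss that holds for all shared states. Let the encoder act on blocks of $k$ uses, with a shared state of Schmidt number at most $e^{kH(\gamma)+L}$ per block. If the kernel of $\mathcal N$ contains no rank-one operator, then the best rate per use is
$$I(\mathcal N)-\frac{2\pi^2V(\mathcal N)+o(1)}{L^2}\qquad(L\to\infty,\ k=O(L)).$$
The coefficient $V(\mathcal N)$ is the minimum of a quadratic function on the input operators. It is positive for almost every channel with $2\le d_A\le d_B$. For these channels, permutations reach $I(\mathcal N)$ with Schmidt rank $d_A$, whereas product encoding needs Schmidt number $\exp(\Theta(\eta^{-1/2}))$ to come within $\eta$ of it.

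*Notation.* All Hilbert spaces are finite-dimensional and logarithms are natural. For positive semidefinite operators we put
$$D(\Omega\|\Sigma):=\operatorname{Tr}[\Omega(\ln\Omega-\ln\Sigma)-\Omega+\Sigma].$$
This is the relative entropy when both are states. It is jointly convex and does not increase under channels. For an operator $W$ on $A$, we write $W^{(k)}:=\sum_{i=1}^kW_{A_i}$. The Schmidt number $\operatorname{SN}(\rho)$ is the least $d$ such that $\rho$ is a mixture of pure states of Schmidt rank at most $d$. The entanglement of formation is $E_F$, the binary entropy is $H_{\rm bin}$, and $s_+:=\max\{s,0\}$.

*Outline.* Section II defines $V(\mathcal N)$ and states a stability property of the optimal input. Section III describes the communication task. Section IV proves the main result, and Section V gives examples. Section VI lists open problems. Auxiliary proofs are in the appendices.

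## II. Spread coefficient of a quantum channel

Let $\mathcal N_{A\to B}$ have Stinespring isometry $A\to BC$ and complementary channel $\mathcal N^c_{A\to C}$. Its mutual information is
$$I(\mathcal N):=\max_\xi I(\mathcal N|\xi),\qquad I(\mathcal N|\xi):=H(\xi)+H(\mathcal N(\xi))-H(\mathcal N^c(\xi)).$$
Fix a maximizer $\gamma$ with purification $\varphi^\star$, and put
$$\sigma:=\mathcal N(\gamma),\qquad h:=-\ln\gamma-H(\gamma),\qquad\theta:=\gamma h .$$
The operator $\theta$ is traceless, and it vanishes exactly when $\gamma$ is maximally mixed on its support. For Hermitian $R$ on the support of a state $\tau$, the Bogoliubov–Kubo–Mori norm is given by
$$\|R\|_\tau^2:=\int_0^\infty\operatorname{Tr}\big[R(\tau+s)^{-1}R(\tau+s)^{-1}\big]\,ds .$$
It satisfies $D(\tau+R\|\tau)=\frac12\|R\|_\tau^2+O(\|R\|^3)$.

**Definition 1 (Spread coefficient).** Let $Q(\delta):=\|\delta\|_\gamma^2-\|\mathcal N^c(\delta)\|^2_{\mathcal N^c(\gamma)}$, which is nonnegative by data processing. The spread coefficient of $\mathcal N$ at $\gamma$ is
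$$V=V(\mathcal N):=\min_\delta\big\{Q(\delta)+\|\mathcal N(\theta-\delta)\|_\sigma^2\big\},\tag{1}$$
where $\delta$ ranges over traceless Hermitian operators on the support of $\gamma$.

Informally, Bob can measure the size of the Schmidt coefficient, and conditioning on his outcome tilts the channel input in the direction $\theta$. Alice can cancel a part $\delta$ of this tilt at the price $Q(\delta)$. The rest appears at the output as a correlation that carries no message.

**Definition 2 (Regular channel).** A channel is *regular* if $\mathcal N(|u\rangle\langle v|)\ne0$ for all nonzero vectors $u,v$.

Every channel that is injective as a linear map is regular. Kernel conditions of this kind occur in Shirokov's work on reversibility [6]. The following is proved in Appendix A.

**Proposition 3.** If $\mathcal N$ is regular, then $\gamma$ is unique and positive definite, and $V>0$ if and only if $\mathcal N(\theta)\neq0$.

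From now on we restrict $A$, $B$, $C$ to the supports of $\gamma$, $\sigma$, $\mathcal N^c(\gamma)$. For a regular channel this removes no input. For other channels we claim only achievability, for which the restriction is legitimate.

### Stability of the optimal input

For a state $\psi$ on $A^kF$, with $F$ arbitrary, define the *deficit*
$$\Delta(A^k|F)_\psi:=D\big(\psi\,\big\|\,\gamma^{\otimes k}\otimes\psi_F\big)-D\big((\mathcal N^c)^{\otimes k}(\psi)\,\big\|\,\mathcal N^c(\gamma)^{\otimes k}\otimes\psi_F\big)\ge0 .$$
When $k=1$ and $F$ is trivial we write $\Delta(\xi)$. Thus $\Delta(\gamma+\delta)=\frac12Q(\delta)+O(\|\delta\|^3)$.

Since $\gamma$ is an interior maximizer,
$$-\ln\gamma-\mathcal N^\dagger(\ln\sigma)+\mathcal N^{c\dagger}(\ln\mathcal N^c(\gamma))=I(\mathcal N)\,\mathbb 1 .$$
Substitution gives
$$\Delta(A^k|F)_\psi=kI(\mathcal N)-H(B^k|C^kF)+\operatorname{Tr}\big[\mathcal N^{\otimes k}(\psi_{A^k})\ln\sigma^{\otimes k}\big].\tag{2}$$
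By strong subadditivity, a channel on $F$ cannot increase the deficit. The chain rule and strong subadditivity also give
$$\Delta(A^k|F)_\psi\ge\sum_{i=1}^k\Delta(A_i|A_1\cdots A_{i-1}F)_\psi .\tag{3}$$

We need estimates that do not depend on the dimension of $F$. Let $\psi=\sum_i\lambda_i|e_i\rangle\langle e_i|$ and $\tau=\sum_j\nu_j|e'_j\rangle\langle e'_j|>0$ be spectral decompositions of two states. Following Nussbaum and Szkoła [7], consider the distribution and random variable
$$P(i,j):=\lambda_i|\langle e_i|e'_j\rangle|^2,\qquad\ell:=\ln(\lambda_i/\nu_j).\tag{4}$$
The next two lemmas are proved in Appendices B and C.

**Lemma 4.** If $\psi\le K\tau$ and $M\ge2$, then, with an absolute constant $c$,
$$\|\sqrt\psi-\sqrt\tau\|_2^2\le D(\psi\|\tau)\le cM\|\sqrt\psi-\sqrt\tau\|_2^2+KMe^{-M},\tag{5}$$
$$\mathbb E\,\ell^2\le(2+M)D(\psi\|\tau)+KM^2e^{-M}.\tag{6}$$
Moreover, for all $\Omega\ge0$ and $\Sigma>0$,
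$$D(\Omega\|\Sigma)\le\operatorname{Tr}[(\Omega-\Sigma)^2\Sigma^{-1}].\tag{7}$$

Averaging over the Weyl operators on $A^k$ shows that every state on $A^kF$ satisfies
$$\psi\le\kappa^k\,\gamma^{\otimes k}\otimes\psi_F,\qquad\kappa:=d_A\|\gamma^{-1}\|.\tag{8}$$

**Lemma 5.** Let $\mathcal N$ be regular. There is a constant $c$, depending only on $\mathcal N$, such that $\|\xi-\gamma\|_1^2\le c\,\Delta(\xi)$ for all states $\xi$, and
$$D(\psi\|\gamma^{\otimes k}\otimes\psi_F)\le cM\big(\Delta(A^k|F)_\psi+ke^{-M}\big)\tag{9}$$
for all $k$, all states $\psi_{A^kF}$ and all $M\ge2$.

## III. Classical communication using block operations

Divide the channel uses into blocks of length $k$. For each block, Alice and Bob share one copy of a state $\rho_{E_AE_B}$. Alice applies a message-dependent channel $E_A\to A^k$ to each copy separately. Bob measures all outputs and all his shares jointly. The case $k=1$ is product encoding.

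By [4, Proposition 15], applied to $\mathcal N^{\otimes k}$, the capacity per block at any fixed error probability below one is
$$\chi_\rho(\mathcal N^{\otimes k}):=\max_{\{p_x,\mathcal E^x\}}I(X{:}B^kE_B)_\omega,\qquad\omega:=\sum_xp_x|x\rangle\langle x|\otimes\mathcal N^{\otimes k}\circ\mathcal E^x(\rho).$$
With permutations, the state $\varphi^\star$ gives capacity $I(\mathcal N)$ already for $k=1$ [3], [4, Theorem 18]. That protocol uses entanglement $H(\gamma)$ per channel use, so we measure entanglement by its excess over this amount.

**Definition 6 (Gap).** Put $\Gamma_k(\rho):=I(\mathcal N)-\frac1k\chi_\rho(\mathcal N^{\otimes k})$, and
$$\Gamma^{\rm SN}_k(L):=\inf\{\Gamma_k(\rho):\ln\operatorname{SN}(\rho)\le kH(\gamma)+L\},$$
$$\Gamma^{\rm F}_k(L):=\inf\{\Gamma_k(\rho):E_F(\rho)\le kH(\gamma)+L\}.$$
The infima run over mixed states of all finite dimensions.

If $\rho=\sum_zq_z\varphi_z$, then telling Bob the value of $z$ can only help him, and $z$ is independent of $X$. Hence
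$$\Gamma_k(\rho)\ge\sum_zq_z\Gamma_k(\varphi_z).\tag{10}$$
For a pure shared state, the gap splits into two nonnegative parts.

**Lemma 7.** Let $\varphi$ be pure. Dilate each $\mathcal E^x$ to an isometry $E_A\to A^kF$, and let $\psi^x$ be the image of $\varphi_{E_A}$. Then
$$kI(\mathcal N)-I(X{:}B^kE_B)_\omega=\sum_xp_x\Delta(A^k|F)_{\psi^x}+D\big(\omega_{B^kE_B}\big\|\sigma^{\otimes k}\otimes\varphi_{E_B}\big).\tag{11}$$

*Proof.* Given $x$, the state on $B^kC^kFE_B$ is pure, so $H(B^k|C^kF)=-H(B^k|E_B)$. By (2),
$$D\big(\omega^x_{B^kE_B}\big\|\sigma^{\otimes k}\otimes\varphi_{E_B}\big)=kI(\mathcal N)-\Delta(A^k|F)_{\psi^x}.$$
The average of the left side is $I(X{:}B^kE_B)_\omega$ plus the last term of (11). ∎

## IV. The gap formula

Fix $\beta>0$. Throughout this section $L\to\infty$, and all asymptotic statements are uniform in $1\le k\le\beta L$. Let $-a_1=-2.338\ldots$ be the largest zero of the Airy function $\operatorname{Ai}$.

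**Lemma 8 (Converse).** If $\mathcal N$ is regular, then
$$L^2\Gamma_k^{\rm SN}(L)\ge2\pi^2V-o(1),\qquad L^2\Gamma_k^{\rm F}(L)\ge\tfrac{8}{27}a_1^3V-o(1).$$

**Lemma 9 (Achievability).** For every channel and every optimal input $\gamma$,
$$L^2\Gamma_k^{\rm SN}(L)\le2\pi^2V+o(1),\qquad L^2\Gamma_k^{\rm F}(L)\le\tfrac{8}{27}a_1^3V+o(1).$$

Together these give our main result.

**Theorem 10.** Let $\mathcal N$ be regular and $\beta>0$. As $L\to\infty$, uniformly in $1\le k\le\beta L$,
$$\Gamma_k^{\rm SN}(L)=\frac{2\pi^2V(\mathcal N)+o(1)}{L^2},\qquad\Gamma_k^{\rm F}(L)=\frac{8a_1^3V(\mathcal N)+o(1)}{27L^2}.$$

**Corollary 11.** Let $\mathcal N$ be regular with $\mathcal N(\theta)\ne0$.

1. We have $\chi_\rho(\mathcal N^{\otimes k})<kI(\mathcal N)$ for every $k$ and every finite-dimensional $\rho$.
2. As $\eta\to0$, the least Schmidt number with which product encoding attains the rate $I(\mathcal N)-\eta$ is $\exp\big[(\pi+o(1))\sqrt{2V/\eta}\,\big]$.
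3. For fixed $R>H(\gamma)$ and $k\to\infty$, the infimum of $\Gamma_k(\rho)$ subject to $E_F(\rho)\le kR$ is
$$\frac{8a_1^3V+o(1)}{27(R-H(\gamma))^2k^2}.$$

These follow from Proposition 3 and Theorem 10 by taking, respectively, $k$ fixed, $k=1$, and $L=k(R-H(\gamma))$.

In both proofs below, $\delta$ denotes a minimizer in (1), and the small parameter is
$$r:=\sqrt k/L\le\sqrt{\beta/L}.$$

### A. Achievability

Let $\psi_{A^kF}=\sum_j\lambda_jP_j$, where the $\lambda_j$ are the distinct positive eigenvalues, and let the shared state $\varphi$ purify $\psi$. We use the encoding of [10]. On each eigenspace, Alice independently applies a uniformly random Weyl operator with a random sign. She then discards $F$.

These unitaries preserve $\psi$. On average they map $\varphi$ to $\sum_j\lambda_jP_j\otimes\mu_j$, where $\mu_j$ is maximally mixed on the corresponding eigenspace of $\varphi_{E_B}$. Lemma 7 therefore gives
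$$k\Gamma_k(\varphi)\le\Delta(A^k|F)_\psi+\sum_j\Theta(G_j),\tag{12}$$
where
$$G_j:=\lambda_j\operatorname{Tr}_FP_j,\qquad\Theta(G):=D\big(\mathcal N^{\otimes k}(G)\,\big\|\,(\operatorname{Tr}G)\,\sigma^{\otimes k}\big).$$
The function $\Theta$ is convex and homogeneous. Replacing $\operatorname{Tr}G$ in its definition by any other positive number can only increase its value.

We choose $\psi$ so that its logarithmic spectrum follows a smooth profile.

**Lemma 12.** Let $\phi\ge0$ be smooth, with $\int\phi^2=1$, and positive exactly on a bounded interval $(y_0,y_1)$ with $y_0>0$. For each $\eta>0$ there are pure states $\varphi$ with Schmidt rank at most $e^{kH(\gamma)+(y_1+\eta)L}$ and entanglement entropy $kH(\gamma)+L\int y\phi^2\,dy+O(1)$ such that
$$L^2\Gamma_k(\varphi)\le2V\int\phi'^2+\eta+o(1).$$

*Proof. Step 1: the state.* Put $g:=\phi^2$. A smooth partition of unity splits it into a finite sum $g=\sum_\alpha g_\alpha$. Attach a real number $b_\alpha$ to each part. These data do not depend on $k$ or $L$, and we choose them in Step 3.

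Obtain $\gamma_\alpha$ from $\gamma+b_\alpha\delta/L$ by rounding the logarithms of its eigenvalues to multiples of $\zeta:=L^{-2}$ and renormalizing. Then $\gamma_\alpha=\gamma+b_\alpha\delta/L+O(L^{-2})$. With $h_\alpha:=-\ln\gamma_\alpha-H(\gamma)$, the spectrum of $h_\alpha^{(k)}$ lies in a single coset $-t_\alpha+\zeta\mathbb Z$. For $t\in t_\alpha+\zeta\mathbb Z$ put
$$q_{\alpha,t}:=\int_{t/L}^{(t+\zeta)/L}g_\alpha,\qquad\dim F_{\alpha,t}:=\lfloor q_{\alpha,t}e^t\rfloor,\qquad\psi\propto\bigoplus_{\alpha,t}\gamma_\alpha^{\otimes k}\otimes e^{-t}\,\mathbb 1_{F_{\alpha,t}}.$$
Only $O(L^3)$ pairs have $q_{\alpha,t}>0$, and they all have $t\ge y_0L-\zeta$. So the weights of the blocks differ from $q_{\alpha,t}$ by $e^{-\Omega(L)}$ in total.

We recall the continuity bound of [11]: for states at trace distance at most $\epsilon\le1$, the conditional entropy of a $d$-dimensional system differs by at most $2\epsilon\ln d+(1+\epsilon)H_{\rm bin}(\epsilon/(1+\epsilon))$. With $J$ the classical register holding $j$, we have
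$$\sum_j\Theta(G_j)=-H(B^k|J)-\operatorname{Tr}[\omega_{B^k}\ln\sigma^{\otimes k}].$$
We may therefore evaluate (12) with the weights $q_{\alpha,t}$, at a cost of $e^{-\Omega(L)}$.

The eigenvalues of $\psi$ are proportional to $e^{-\zeta j}$ with $j\in\mathbb Z$. With the weights $q_{\alpha,t}$, the operator $G_j$ is the integral over $[\zeta j/L,\zeta(j+1)/L]$ of
$$G(y):=\sum_\alpha\gamma_\alpha^{\otimes k}\,g_\alpha\big(y-h_\alpha^{(k)}/L\big).$$
The deficit is the average of $k\Delta(\gamma_\alpha)$. By convexity and homogeneity of $\Theta$, (12) becomes
$$k\Gamma_k(\varphi)\le\frac{r^2}2Q(\delta)\sum_\alpha b_\alpha^2\int g_\alpha+\int\Theta(G(y))\,dy+o(r^2).\tag{13}$$

*Step 2: the integral.* Put $\Xi(y):=\sum_\alpha b_\alpha g_\alpha(y)\,\delta-g'(y)\,\theta$. We use the following expansion, proved in Appendix D.

**Lemma 13.** Fix a traceless Hermitian $\hat\delta$ and put $\hat\gamma:=\gamma+\hat\delta/L$. For an operator $R$ on $A^n$, let $|R|_*^2:=\operatorname{Tr}[R^\dagger R\,(\hat\gamma^{\otimes n})^{-1}]$. Then, uniformly in $y$,
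$$\big|G(y)-g(y)\hat\gamma^{\otimes k}\big|_*\le r\,\big|\Xi(y)-g(y)\hat\delta\big|_*+O(r^2).$$

First take $\hat\delta=0$. Since $g'=2\phi\phi'$, we have $|\Xi|_*^2=O(g)$. Data processing and (7) give, uniformly in $y$,
$$\Theta(G(y))\le D\big(G(y)\,\big\|\,(g+r^2)\gamma^{\otimes k}\big)\le\frac{O(r^2g+r^4)}{g+r^2}=O(r^2).\tag{14}$$

Next fix $y\in(y_0,y_1)$ and take $\hat\delta=\Xi(y)/g(y)$. Then $R:=G(y)-g\hat\gamma^{\otimes k}$ satisfies $|R|_*=O(r^2)$. Put $W:=\mathcal N^\dagger(\ln\mathcal N(\hat\gamma)-\ln\sigma)$, so that $\|W\|=O(1/L)$ and
$$\operatorname{Tr}[\hat\gamma W]=D(\mathcal N(\hat\gamma)\|\sigma)=\frac{\|\mathcal N(\hat\delta)\|_\sigma^2}{2L^2}+O(L^{-3}).$$
Changing the reference operator from $g\sigma^{\otimes k}$ to $g\mathcal N(\hat\gamma)^{\otimes k}$ and using data processing, we get
$$\Theta(G(y))\le D\big(G(y)\|g\hat\gamma^{\otimes k}\big)+\operatorname{Tr}[RW^{(k)}]+gk\operatorname{Tr}[\hat\gamma W].$$
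The first term is $O(r^4)$ by (7). By the Cauchy–Schwarz inequality, the second is at most $|R|_*\big(\operatorname{Tr}[\hat\gamma^{\otimes k}(W^{(k)})^2]\big)^{1/2}=O(r^3)$. Hence
$$\Theta(G(y))\le\frac{r^2}{2g(y)}\|\mathcal N(\Xi(y))\|_\sigma^2+o(r^2).$$

Finally fix $y\notin[y_0,y_1]$. In the state $\gamma_\alpha^{\otimes k}$, the observable $h_\alpha^{(k)}$ has mean $O(k/L)=O(1)$. Hoeffding's inequality and $k\le\beta L$ give $\operatorname{Tr}G(y)\le e^{-\Omega(L)}$. Thus $\Theta(G(y))\le k\|\ln\sigma\|\operatorname{Tr}G(y)=o(r^2)$.

Since $k\le\beta L$, the function $G$ vanishes outside a fixed bounded interval. By (14), the reverse Fatou lemma applies along every admissible sequence $(k,L)$. Dividing (13) by $r^2$ yields
$$L^2\Gamma_k(\varphi)\le\frac12Q(\delta)\sum_\alpha b_\alpha^2\int g_\alpha+\frac12\int_{y_0}^{y_1}\frac{\|\mathcal N(\Xi)\|_\sigma^2}{g}+o(1).\tag{15}$$

*Step 3: parameters and entanglement.* The function $g'/g$ has squared norm $4\int\phi'^2$ in $L^2(g\,dy)$. Approximate it by a continuous function and take a fine partition of unity. This makes $\sum_\alpha\int g_\alpha(b_\alpha-g'/g)^2$ as small as we wish. The two main terms of (15) then sum to within $\eta$ of
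$$2\big(Q(\delta)+\|\mathcal N(\delta-\theta)\|_\sigma^2\big)\int\phi'^2=2V\int\phi'^2 .$$

On block $(\alpha,t)$, we have $-\ln\psi=kH(\gamma)+t+h_\alpha^{(k)}$ up to an exponentially small constant. This gives the stated entropy.

By Hoeffding's inequality, the eigenvalues below $e^{-kH(\gamma)-(y_1+\eta)L}$ have total weight at most $e^{-\Omega(L)}$. Delete them from $\varphi$ and renormalize, which gives the stated Schmidt rank. Since $I(X{:}B^kE_B)=H(B^k|E_B)-H(B^k|XE_B)$, the continuity bound shows that the gap changes by at most $e^{-\Omega(L)}$. So does the entropy, because $\ln\operatorname{rank}\psi=O(L)$. ∎

*Proof of Lemma 9.* The profile $\sqrt2\sin(\pi y)$ on $[0,1]$ has $\int\phi'^2=\pi^2$. It vanishes at both ends, so smooth cutoffs give admissible profiles with $y_1<1$ and $\int\phi'^2$ arbitrarily close to $\pi^2$. This proves the first bound.

For the second, take the normalized profile $\phi\propto\operatorname{Ai}(y-a_1)$ on $[0,\infty)$. It satisfies $\phi(0)=0$ and $\phi''=(y-a_1)\phi$, so $\int\phi'^2+\int y\phi^2=a_1$. The arithmetic–geometric mean inequality gives
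$$\Big(\int\phi'^2\Big)\Big(\int y\phi^2\Big)^2\le\frac{4a_1^3}{27}.$$
The left side is invariant under normalized dilations. Apply smooth cutoffs, dilate so that $\int y\phi^2$ is slightly less than one, and use Lemma 12. ∎

### B. Converse

Let $\varphi$ be pure with squared Schmidt coefficients $\lambda_i$. Let $S$ be the random variable that takes the value $s_i:=-\ln\lambda_i-kH(\gamma)$ with probability $\lambda_i$.

The Fisher information of a density is the supremum of $\mathbb E[2f'-f^2]$ over test functions $f$ (see [12]). The next lemma bounds the gap from below by the same expression.

**Lemma 14.** Let $\mathcal N$ be regular and $K>0$. Let $f\in C^2(\mathbb R)$ satisfy $|f|,|f'|,|f''|\le K$, and let $\varphi$ be pure with $L^2\Gamma_k(\varphi)\le K$. Then $\mathbb E[S_+-S]=o(L)$ and
$$L^2\Gamma_k(\varphi)\ge\frac V2\,\mathbb E\big[(2f'-f^2)(S_+/L)\big]-o(1).\tag{16}$$
For fixed $\mathcal N,\beta,K$, the error terms are uniform in $f$, $\varphi$ and $k$.

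*Proof.* We write $\tilde O$ for bounds up to a fixed power of $\ln L$, with constants depending only on $\mathcal N,\beta,K$. Put $u(s):=f(s/L)/L$. Then $u$, $u'$, $u''$ are $O(L^{-1})$, $O(L^{-2})$, $O(L^{-3})$, respectively.

*Step 1: a test observable.* Define
$$Y:=\int_0^\infty(\sigma+s)^{-1}\mathcal N(\theta-\delta)(\sigma+s)^{-1}ds,\qquad Z:=\mathcal N^\dagger(Y).$$
Then $\operatorname{Tr}[\gamma Z]=\operatorname{Tr}[\sigma Y]=0$ and $\operatorname{Tr}[(\theta-\delta)Z]=\|\mathcal N(\theta-\delta)\|_\sigma^2$. Stationarity in (1) says that the bilinear form of $Q$ satisfies $Q(\delta,\delta')=\operatorname{Tr}[\delta'Z]$ for all traceless Hermitian $\delta'$. In particular,
$$\operatorname{Tr}[\theta Z]=V.\tag{17}$$

As $v\to0$ we have $e^{\ln\sigma+vY}=\sigma+v\mathcal N(\theta-\delta)+O(v^2)$. Differentiating the trace of this exponential gives
$$\Lambda(v):=\ln\operatorname{Tr}e^{\ln\sigma+vY}=\tfrac12v^2\big(V-Q(\delta)\big)+O(|v|^3).\tag{18}$$
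We also have
$$\min_\xi\{\Delta(\xi)+v\operatorname{Tr}[\xi Z]\}\ge-\tfrac12v^2Q(\delta)-O(|v|^3).\tag{19}$$
Indeed, the minimum is nonpositive, so by Lemma 5 a minimizer $\xi=\gamma+\delta'$ has $\delta'=O(|v|)$. Its value is $\frac12Q(\delta')+vQ(\delta,\delta')+O(|v|^3)$, and we complete the square.

*Step 2: reduction to Alice's state.* Take an optimal ensemble in Lemma 7. Restrict each dilation to the support of $\psi_F^x$, and absorb $x$ into $F$ by setting
$$\psi:=\bigoplus_xp_x\psi^x,\qquad\tau:=\gamma^{\otimes k}\otimes\psi_F,$$
$$\hat S:=\bigoplus_x\big(-\ln\psi^x-kH(\gamma)\big),\qquad\hat T:=\bigoplus_x\big(-\ln\psi^x_F\big)\ge0.$$
We let $\hat S$ vanish on the kernel of $\psi$. The deficit of $\psi$ is the average deficit of the $\psi^x$.

Let $\sigma_v:=e^{\ln\sigma+vY-\Lambda(v)}$, and let $|i\rangle$ be Bob's Schmidt basis. Conditioned on $x$ and $i$, Alice's system is in an eigenvector of $\psi^x$ with eigenvalue $\lambda_i$. Expanding the inequality
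$$D\Big(\omega_{B^kE_B}\,\Big\|\,\sum_i\lambda_i\,\sigma_{u(s_i)}^{\otimes k}\otimes|i\rangle\langle i|\Big)\ge0$$
and inserting it into (11), we obtain
$$k\Gamma_k(\varphi)\ge\Delta(A^k|F)_\psi+\operatorname{Tr}\big[\psi\,u(\hat S)Z^{(k)}\big]-k\,\mathbb E\Lambda(u(S)).\tag{20}$$

*Step 3: moment bounds.* In (4), use a joint eigenbasis of $\psi$ and $\hat S$, and a joint eigenbasis of $\tau$, $\hat T$ and $h^{(k)}$. Choose both to respect the direct sum over $x$. The eigenvalues of $\hat S,\hat T,h^{(k)}$ become jointly distributed random variables $S,T,\mathsf h$. Each has the law of the corresponding observable in the state $\psi$, and
$$\ell=T+\mathsf h-S .$$
By (11) and the hypothesis, $\Delta(A^k|F)_\psi\le Kr^2$. Apply (9) with $M=2\ln L$, and then (6) and (8) with $M=k\ln\kappa+2\ln L$. This gives
$$D(\psi\|\tau)=\tilde O(r^2),\qquad\mathbb E\,\ell^2=\tilde O(kr^2).\tag{21}$$

For every fixed Hermitian $W$ with $\operatorname{Tr}[\gamma W]=0$, we claim that
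$$\operatorname{Tr}\big[(\psi+\tau)(W^{(k)})^4\big]=\tilde O(k^2).\tag{22}$$
Let $w$ be the outcome of measuring $W^{(k)}$. Under $\tau$, the variable $w/\sqrt k$ is uniformly subgaussian by Hoeffding's inequality, which settles the part with $\tau$. Since $w^4/k^3\le\|W\|^2w^2/k$, for a small constant $c>0$ we also get
$$\mathbb E_\tau e^{cw^4/k^3}\le1+\frac ck\,\mathbb E_\tau\Big[\frac{w^4}{k^2}e^{c\|W\|^2w^2/k}\Big]=1+O(1/k).$$
The Gibbs variational inequality and data processing give $c\,\mathbb E_\psi w^4/k^3\le D(\psi\|\tau)+O(1/k)$. As $kr^2\le\beta^2$, (22) follows from (21).

In particular, $\|Z^{(k)}\sqrt\psi\|_2=\tilde O(\sqrt k)$ and
$$\mathbb E|S-T|\le\mathbb E|\ell|+\mathbb E|\mathsf h|=\tilde O(\sqrt k).\tag{23}$$
Since $T\ge0$, both $|S_+-S|$ and $|S_+-T|$ are at most $|S-T|$. This proves the first assertion of the lemma.

*Step 4: expansion of the middle term in (20).* By (4) and (21),
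$$\big\|\sqrt\psi\,\big(u(\hat S)-u(\hat T+h^{(k)})\big)\big\|_2^2=\mathbb E\big(u(S)-u(S+\ell)\big)^2=\tilde O(kr^2L^{-4}).$$
By the Cauchy–Schwarz inequality, replacing $u(\hat S)$ by $u(\hat T+h^{(k)})$ therefore costs $\tilde O(r^3)$.

The operators $\hat T$ and $h^{(k)}$ commute, so Taylor's theorem gives
$$u(\hat T+h^{(k)})=u(\hat T)+u'(\hat T)h^{(k)}+R,\qquad R^2\le K^2L^{-6}(h^{(k)})^4 .$$
By (22), the remainder contributes at most $\|\sqrt\psi R\|_2\|Z^{(k)}\sqrt\psi\|_2=\tilde O(r^3)$.

The real part of the first-order contribution is
$$\frac14\sum_\pm\pm\operatorname{Tr}[\psi\,U_\pm],\qquad U_\pm:=u'(\hat T)\big((h\pm Z)^{(k)}\big)^2 .$$
Here $\psi$ may be replaced by $\tau$, because (5), (21) and (22) give
$$|\operatorname{Tr}[(\psi-\tau)U_\pm]|\le\|\sqrt\psi-\sqrt\tau\|_2\big(\|U_\pm\sqrt\psi\|_2+\|U_\pm\sqrt\tau\|_2\big)=\tilde O(r^3).$$
In the product state $\tau$, the contribution is $k\operatorname{Tr}[\gamma hZ]\,\mathbb Eu'(T)$. The middle term of (20) is real, so (17) yields
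$$\operatorname{Tr}\big[\psi\,u(\hat S)Z^{(k)}\big]=\operatorname{Tr}\big[\psi\,u(\hat T)Z^{(k)}\big]+kV\,\mathbb Eu'(T)+\tilde O(r^3).\tag{24}$$

*Step 5: conclusion.* Measure $\hat T$ on $F$, and let $\xi_{i,T}$ be the conditional state of $A_i$. By (3), monotonicity of the deficit, and (19),
$$\begin{aligned}\Delta(A^k|F)_\psi+\operatorname{Tr}\big[\psi\,u(\hat T)Z^{(k)}\big]&\ge\sum_{i=1}^k\mathbb E\big[\Delta(\xi_{i,T})+u(T)\operatorname{Tr}[\xi_{i,T}Z]\big]\\&\ge-\frac k2Q(\delta)\,\mathbb Eu(T)^2-O(r^3).\end{aligned}$$
Combining this with (18), (20) and (24), we get
$$k\Gamma_k(\varphi)\ge\frac k2\,\mathbb E\big[2Vu'(T)-Q(\delta)u(T)^2-(V-Q(\delta))u(S)^2\big]-\tilde O(r^3).$$
The functions $u'$ and $u^2$ have Lipschitz constants $O(L^{-3})$. By (23), replacing $S$ and $T$ by $S_+$ costs $\tilde O(r^3)$. Dividing by $r^2$ gives (16), since $\tilde O(r)=o(1)$. ∎

*Proof of Lemma 8.* Fix $0<b<\pi$ and $y_1>1$ with $b(y_1-\frac12)<\frac\pi2$. Let $f$ be smooth and compactly supported, with $f(y)=2b\tan(b(y-\frac12))$ on $[0,y_1]$. On this interval $2f'-f^2=4b^2$.

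If $\varphi$ has Schmidt rank at most $e^{kH(\gamma)+L}$, then $\Pr[S>y_1L]\le e^{-(y_1-1)L}$. Choose $K\ge2\pi^2V$ large enough for $f$. Either $L^2\Gamma_k(\varphi)>K$ or Lemma 14 applies, and in both cases $L^2\Gamma_k(\varphi)\ge2b^2V-o(1)$. Now use (10) and let $b\uparrow\pi$.

For the second bound, fix $0<a<a_1$. The function $\phi(y):=\operatorname{Ai}(2ay/3-a)$ is positive on $[0,\infty)$, and $f_0:=-2\phi'/\phi$ satisfies
$$2f_0'-f_0^2=-\frac{4\phi''}{\phi}=\frac{16a^3}{27}(3-2y).$$
This identity and the expansion $-\operatorname{Ai}'(x)/\operatorname{Ai}(x)=\sqrt x+O(1/x)$ show that $f_0\to\infty$ and $f_0'\to0$ as $y\to\infty$.

Compose $f_0$ with a smooth function of slope in $[0,1]$ that is the identity up to a large value and is eventually constant. Extend the result smoothly to $y<0$, so that it vanishes for $y\le-1$. For any $\eta>0$, this gives a function $f$ with $f,f',f''$ bounded and
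$$2f'-f^2\ge\frac{16a^3}{27}(3-2y)-\eta\qquad(y\ge0).$$

Both assertions of Lemma 14 now give
$$L^2\Gamma_k(\varphi)\ge\frac{8a^3V}{27}\Big(3-\frac{2\,\mathbb ES}L\Big)-\frac{\eta V}2-o(1).\tag{25}$$
Since $\mathbb ES=H(\varphi_{E_A})-kH(\gamma)\ge-\beta LH(\gamma)$, the right side is bounded above by a constant. Taking $K$ larger than that constant makes (25) valid for every pure state.

Average (25) over a decomposition attaining $E_F(\rho)$ and use (10). The average of $\mathbb ES$ is at most $L$. Finally let $\eta\downarrow0$ and $a\uparrow a_1$. ∎

### C. Comparison with previous results

The separations in [4], [5] compare two classes of encoders for a given shared state. In particular, [4, Proposition 7] concerns $\varphi^\star$ at $k=1$. We know of no earlier positive lower bound on the gap that covers every shared state and every block length.

Earlier constructions do show that the gap can be made small. Twirling within type classes [10] is (12) with $\psi=\gamma^{\otimes k}$, and it gives a gap $O(k^{-1}\ln k)$. Sending one of $m$ copies of $\varphi^\star$, as in position-based coding [13], gives $\Gamma_1=O(1/m)=O(1/L)$ by the convex-split lemma [14]. Lemma 9 improves the first bound to $O(k^{-2})$ at any entanglement rate above $H(\gamma)$, and the second to $O(L^{-2})$. Lemma 8 shows that these orders and their constants are optimal for regular channels with $V>0$.

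Spreading the logarithmic Schmidt spectrum is the idea behind embezzlement [15], and it also plays a role in the quantum reverse Shannon theorem [16]. Leung, Toner and Watrous [17] obtained a loss of order $1/\log^2d$ for a particular cooperative game. Their matching construction uses a sine profile, which they credit to Harrow and Shor. The sine and Airy extremal problems are also known from phase estimation [18]. Our contribution is the two-sided reduction of the capacity gap to these problems, with the channel entering only through (1).

## V. Examples

### A. Injective channels

For injective channels there are only two possibilities. The proof is in Appendix E.

**Proposition 15.** Let $\mathcal N$ be injective as a linear map. If $\gamma=\mathbb 1/d_A$, then product encoding with a maximally entangled state of rank $d_A$ attains $I(\mathcal N)$. Otherwise $V>0$ and Corollary 11 applies. For fixed dimensions $2\le d_A\le d_B$, Lebesgue almost every channel is injective and of the second kind.

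### B. Amplitude damping channels

Let $\mathcal A_p$ have Kraus operators $|0\rangle\langle0|+\sqrt{1-p}\,|1\rangle\langle1|$ and $\sqrt p\,|0\rangle\langle1|$. Let $q$ maximize
$$H_{\rm bin}(q)+H_{\rm bin}((1-p)q)-H_{\rm bin}(pq).$$
Appendix F proves the following.

**Proposition 16.** For $0<p<1$, the channel $\mathcal A_p$ is regular and
$$V(\mathcal A_p)=\frac{(1-p)\,q\,(1-q)^2}{2-2q+pq^2}\,\ln^2\frac{1-q}{q}.$$
This is positive exactly when $p\ne1/2$.

### C. Pinching channels

The pinching channel with blocks of dimensions $d_1,\dots,d_m$ has $I(\mathcal N)=\ln\sum_id_i^2$ [4, Section V-A]. Let Alice and Bob share one maximally entangled state of rank $d_i$ for each $i$. Alice chooses a block and performs dense coding inside it. This gives $\sum_id_i^2$ perfectly distinguishable signals, so product encoding attains $I(\mathcal N)$. Unlike the separation for amplitude damping, the separation in [4] thus depends on the choice of shared state.

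### D. Maximally entangled states and copies of a fixed state

A large amount of entanglement is not enough if its spectrum is narrow. The proof of the following is in Appendix G.

**Proposition 17.** Let $\mathcal N$ be regular with $V>0$. There is $c>0$ such that every pure state satisfies
$$\Gamma_1(\varphi)\ge\frac c{1+\operatorname{Var}S}.$$
In particular, $\Gamma_1(\varphi^{\otimes m})=\Omega(1/m)$ for every fixed pure $\varphi$. Moreover, the maximally entangled states $\Phi_d$ satisfy $I_{\Phi_d}(\mathcal N)\le I(\mathcal N)-c$ for all $d$.

For these channels, local operations and permutations therefore stay bounded away from the BSST capacity when the shared resource is Bell pairs, however many are supplied per use.

## VI. Conclusion

For almost every channel with $2\le d_A\le d_B$, no finite-dimensional shared state and no finite block length can replace global permutations in attaining the entanglement-assisted capacity. For regular channels we found the leading constant of the loss in terms of the excess entanglement $L$ per block, under both a Schmidt number constraint and an entanglement of formation constraint.

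Two questions remain open. First, our proofs assume $k=O(L)$. We expect the same formulas whenever $k=o(L^2)$, and a different behaviour when $L$ is comparable to $\sqrt k$. Second, the converse needs regularity. For other channels the optimal input need not be unique, and we have only the upper bounds of Lemma 9.

## Appendix A: Proof of Proposition 3

The Stinespring representation gives
$$\operatorname{Tr}\big[\mathcal N^c(|u\rangle\langle u|)\,\mathcal N^c(|v\rangle\langle v|)\big]=\|\mathcal N(|u\rangle\langle v|)\|_2^2 .$$
So for a regular channel, no two output states of $\mathcal N^c$ are orthogonal.

For states $\xi,\xi'$, with $\Pi$ the projection onto $\ker\xi$, first-order eigenvalue perturbation gives
$$H((1-t)\xi+t\xi')=H(\xi)+\operatorname{Tr}[\xi'\Pi]\,t\ln(1/t)+O(t).$$
Suppose that a unit vector $v$ lies in $\ker\gamma$, and mix $\gamma$ with $|v\rangle\langle v|$. The coefficient of $t\ln(1/t)$ is $1$ for the input entropy, nonnegative for the output entropy, and less than $1$ for the complementary entropy. The mutual information thus increases for small $t$, a contradiction. Hence $\gamma>0$. This is the only part of the proposition that the proof of Lemma 5 uses.

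By (2), $I(\mathcal N)-I(\mathcal N|\xi)=\Delta(\xi)+D(\mathcal N(\xi)\|\sigma)$. Lemma 5 therefore shows that $\gamma$ is unique and that $Q$ is positive definite on traceless Hermitian operators. Consequently, the expression in (1) vanishes exactly when $\delta=0$ and $\mathcal N(\theta)=0$. ∎

## Appendix B: Proof of Lemma 4

Put $P'(i,j):=\nu_j|\langle e_i|e_j'\rangle|^2$. Even without normalization,
$$D(\psi\|\tau)=D(P\|P'),\qquad\|\sqrt\psi-\sqrt\tau\|_2^2=\sum(\sqrt P-\sqrt{P'})^2,$$
$$\operatorname{Tr}[(\psi-\tau)^2\tau^{-1}]=\sum\frac{(P-P')^2}{P'}.$$
For $z\ge0$ and an absolute constant $c'$,
$$(\sqrt z-1)^2\le z\ln z-z+1\le\min\big\{(z-1)^2,\ c'(1+(\ln z)_+)(\sqrt z-1)^2\big\}.$$
Taking $z=P/P'$ proves (7) and the left inequality in (5). It also bounds the terms of $D(P\|P')$ with $\ell\le M$ as required for the right inequality.

Since $\mathbb Ee^\ell=\operatorname{Tr}[\psi^2\tau^{-1}]\le K$, we have
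$$\mathbb E[\ell^n\,\mathbf 1_{\ell>M}]\le KM^ne^{-M}\qquad(n=1,2).$$
The case $n=1$ completes (5). For $\ell\le M$ we have $\ell^2\le(2+M)(e^{-\ell}-1+\ell)$. The last factor is nonnegative for all $\ell$, and its mean is at most $D(\psi\|\tau)$ because $\mathbb Ee^{-\ell}\le1$. Together with the case $n=2$, this gives (6). ∎

## Appendix C: Proof of Lemma 5

We iterate a recovery map until it dominates a replacement channel, an idea related to [19]. First let $k=1$. We may assume $\psi_F>0$. Put $\tau:=\gamma\otimes\psi_F$ and $\Delta:=\Delta(A|F)_\psi$.

For a channel $\mathcal M$, the recovery theorem [20] states that
$$D(\psi\|\tau)-D(\mathcal M(\psi)\|\mathcal M(\tau))\ge-2\ln\big\|\sqrt\psi\sqrt{\mathcal R\circ\mathcal M(\psi)}\big\|_1 .$$
Here $\mathcal R$ is the average, over a fixed probability distribution of $t\in\mathbb R$, of the channels
$$R\mapsto\tau^{\frac12-it}\,\mathcal M^\dagger\big(\mathcal M(\tau)^{-\frac12+it}R\,\mathcal M(\tau)^{-\frac12-it}\big)\,\tau^{\frac12+it}.$$
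Take $\mathcal M=\mathcal N^c\otimes\mathrm{id}_F$. The powers of $\psi_F$ cancel, so $\mathcal R\circ\mathcal M=\mathcal T\otimes\mathrm{id}_F$. The channel $\mathcal T$ depends only on $\mathcal N$ and $\gamma$, fixes $\gamma$, and factors through $\mathcal N^c$.

No two output states of $\mathcal N^c$ are orthogonal. By compactness, $\mathcal T$ contracts the trace distance between states by a factor less than one. So $\mathcal T^m$ converges to $\gamma\operatorname{Tr}(\cdot)$, whose Choi matrix is positive definite. For some fixed $m$ we can therefore write
$$\mathcal T^m=\tfrac34\gamma\operatorname{Tr}(\cdot)+\tfrac14\mathcal T',$$
where $\mathcal T'$ is a channel fixing $\gamma$.

The Bures distance $\mathsf B(\psi,\tau):=(2-2\|\sqrt\psi\sqrt\tau\|_1)^{1/2}$ is a metric that does not increase under channels, and its square is jointly convex. The recovery theorem gives $\mathsf B(\psi,\mathcal T\psi)^2\le\Delta$. Hence
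$$\mathsf B(\psi,\tau)\le\mathsf B(\psi,\mathcal T^m\psi)+\mathsf B(\mathcal T^m\psi,\tau)\le m\sqrt\Delta+\tfrac12\mathsf B(\psi,\tau),$$
so that $\mathsf B(\psi,\tau)^2\le4m^2\Delta$.

The standard inequality $\|\psi-\tau\|_1\le2\mathsf B(\psi,\tau)$ proves the first claim. The standard inequality $\|\sqrt\psi-\sqrt\tau\|_2^2\le2\mathsf B(\psi,\tau)^2$, together with (5) and (8), proves (9) for $k=1$. For general $k$, apply this case to each term of
$$D(\psi\|\gamma^{\otimes k}\otimes\psi_F)=\sum_{i=1}^kD\big(\psi_{A_1\cdots A_iF}\,\big\|\,\gamma_{A_i}\otimes\psi_{A_1\cdots A_{i-1}F}\big)$$
and use (3). ∎

## Appendix D: Proof of Lemma 13

The norm $|\cdot|_*$ comes from an inner product that is multiplicative under tensor products. On one system, $\hat\gamma$ is a unit vector orthogonal to all traceless operators. For traceless $R$, let $R^{[k]}$ be the sum of the $k$ tensor products with $R$ at one position and $\hat\gamma$ at all others. Then $|R^{[k]}|_*=\sqrt k\,|R|_*$.

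Write $g_\alpha(y)=\int\tilde g_\alpha(s)e^{isy}ds$, where $\tilde g_\alpha$ decreases rapidly. Then
$$G(y)=\sum_\alpha\int\tilde g_\alpha(s)e^{isy}\,M_{\alpha,s}^{\otimes k}\,ds,\qquad M_{\alpha,s}:=\gamma_\alpha e^{-ish_\alpha/L}.$$
Put $w:=1+|s|$ and $R_{\alpha,s}:=b_\alpha\delta-is\theta-\hat\delta$. We claim that
$$\big|M_{\alpha,s}^{\otimes k}-\hat\gamma^{\otimes k}-R_{\alpha,s}^{[k]}/L\big|_*=O(w^2r^2).\tag{26}$$

Suppose first that $wr>1$. We have $|M_{\alpha,s}|_*^2=1+|\gamma_\alpha-\hat\gamma|_*^2=1+O(L^{-2})$, so the tensor power has bounded norm. The left side of (26) is then $O(1+wr)=O(w^2r^2)$.

Now suppose that $wr\le1$. Write $M_{\alpha,s}=z\hat\gamma+R$ with $R$ traceless. Since $\gamma_\alpha h_\alpha=\theta+O(1/L)$,
$$|z|\le1,\qquad z=1+O(w^2/L^2),\qquad R=R_{\alpha,s}/L+O(w^2/L^2)=O(w/L).$$
Expand the tensor power. The terms with at least two factors $R$ are mutually orthogonal, and their total squared norm is at most $\sum_{j\ge2}\binom kj|R|_*^{2j}=O(w^4r^4)$. The remaining terms are $z^k\hat\gamma^{\otimes k}+z^{k-1}R^{[k]}$. They differ from $\hat\gamma^{\otimes k}+R_{\alpha,s}^{[k]}/L$ by $O(w^2r^2)$ in norm. This proves (26).

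Integrating against $\tilde g_\alpha(s)e^{isy}$ and summing over $\alpha$, we find
$$\big|G(y)-g(y)\hat\gamma^{\otimes k}-(\Xi(y)-g(y)\hat\delta)^{[k]}/L\big|_*=O(r^2).$$
The triangle inequality finishes the proof. ∎

## Appendix E: Proof of Proposition 15

If $\gamma=\mathbb 1/d_A$, then (12) with $k=1$ and $\psi=\gamma$ gives gap zero. Otherwise $\theta\ne0$ because $\gamma>0$, and injectivity gives $\mathcal N(\theta)\ne0$.

Let $2\le d_A\le d_B$. Non-injectivity is a polynomial condition that fails for isometric channels, so it holds only on a null set.

On the convex set of channels with positive definite Choi matrix, the gradient of $I(\mathcal N|\cdot)$ at $\mathbb 1/d_A$, taken along traceless directions, is real analytic in $\mathcal N$. It therefore vanishes either everywhere or only on a null set. In the first case, concavity and continuity would make $\mathbb 1/d_A$ optimal for every channel.

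To exclude this, measure the input in a basis. Output $|0\rangle\langle0|$ for the first letter and $\frac12(|0\rangle\langle0|+|1\rangle\langle1|)$ for every other letter. On diagonal inputs this is a classical Z-channel, whose unique optimal weight on the first letter is $3/5\ne1/d_A$. ∎

## Appendix F: Proof of Proposition 16

The channel is injective for $p<1$, and its complementary channel is $\mathcal A_{1-p}$. Both are covariant under diagonal unitaries. The optimal input and the minimizer in (1) are unique, so they are diagonal. Thus
$$\gamma=\operatorname{diag}(1-q,q),\qquad\theta=t\operatorname{diag}(-1,1),\qquad t:=q(1-q)\ln\frac{1-q}q .$$
With $\delta=x\operatorname{diag}(-1,1)$, formula (1) reads
$$V=\min_x\left\{\frac{(1-p)x^2}{q(1-q)(1-pq)}+\frac{(1-p)(t-x)^2}{q(1-q+pq)}\right\}=\frac{(1-p)t^2}{q(2-2q+pq^2)}.$$

This vanishes exactly when $q=1/2$. The derivative of the mutual information at $q=1/2$ is
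$$(1-p)\ln\frac{1+p}{1-p}-p\ln\frac{2-p}p .$$
As a function of $p$, it vanishes at $0$, $1/2$ and $1$, and its second derivative is
$$\frac{4(1-2p)(1-p+p^2)}{p(1-p)(1+p)^2(2-p)^2}.$$
It is therefore strictly convex on $(0,1/2)$ and strictly concave on $(1/2,1)$, and it has no other zeros. ∎

## Appendix G: Proof of Proposition 17

Apply Lemma 14 with $k=1$, $K=\max\{1,V\}$ and $f(y)=\sin(y-y_0)$, where $y_0:=(\mathbb ES)_+/L$. We have
$$2f'(y)-f(y)^2\ge2-2(y-y_0)^2,\qquad\mathbb E(S_+/L-y_0)^2\le\operatorname{Var}S/L^2 .$$
Hence $L^2\Gamma_1(\varphi)\ge V(1-\operatorname{Var}S/L^2)-o(1)$, uniformly over all pure states. Take $L^2=\max\{L_0^2,4\operatorname{Var}S\}$ with $L_0$ a large constant. Then $\Gamma_1(\varphi)\ge V/(2L^2)$, which is the first claim.

The variance is additive over copies and vanishes for $\Phi_d$. Finally, $I_\rho(\mathcal N)$ is the maximum of $I(XE_B{:}B)_\omega$, and
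$$I(XE_B{:}B)_\omega=I(X{:}BE_B)_\omega+I(B{:}E_B)_\omega$$
by [4, Lemma 4]. For $\rho=\Phi_d$, precede each encoder by a uniformly random Weyl operator whose label is included in $X$. This leaves $I(XE_B{:}B)$ unchanged and makes $B$ independent of $E_B$. So $I_{\Phi_d}(\mathcal N)=\chi_{\Phi_d}(\mathcal N)\le I(\mathcal N)-c$. ∎
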